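# Augmenting Graphs to Minimize the Diameter: Beating Factor Four with O(k) Shortcuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $D_k$ be the smallest diameter that an $n$-vertex metric graph can have after $k$ edges are added. To our knowledge, the best polynomial-time guarantee for general metric graphs has been $4D_k$, even for algorithms that may add $O(k)$ edges. We give a deterministic polynomial-time algorithm that adds at most $36k$ edges and achieves diameter at most $\frac{11}{3}D_k$. This yields ratio $3.87$ with no extra edges, for all budgets $k$ outside one interval $[k_0,36k_0)$ that depends on the graph. For fixed $\epsilon>0$, a randomized algorithm achieves $(\frac72+\epsilon)D_k$ with $O((k+\log^5 n)(\log^* k)^{O(\log(1/\epsilon))})$ edges in expectation.

These algorithms rely on every vertex counting towards the diameter. If only distances between given terminals count, we show that ratio 4 is optimal under the Exponential Time Hypothesis, even when $Ck$ edges may be added for any constant $C$.

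**2012 ACM Subject Classification** Theory of computation → Approximation algorithms analysis

**Keywords and phrases** graph augmentation, diameter, bicriteria approximation, hardness of approximation

## 1 Introduction

This paper asks how well the diameter of a metric graph can be minimized by inserting a limited number of edges.

Let $G=(V,E,\ell)$ be an undirected graph with $n$ vertices, not necessarily connected. The function $\ell$ gives every pair of vertices a non-negative length and satisfies the triangle inequality. We write $d_G$ for shortest-path distance in $G$, and $G+F$ for the graph obtained by adding a set $F$ of pairs, called *shortcuts*. Let $\Delta=\max_{u,v}\ell(u,v)$. We consider the following problem.

- PROBLEM: Metric Bounded Cost Minimum Diameter Edge Addition (metric BCMD)
- INPUT: A metric graph $G=(V,E,\ell)$ and an integer $k\geqslant 1$.
- GOAL: Find a set $F$ of at most $k$ shortcuts that minimizes $\max_{u,v\in V}d_{G+F}(u,v)$.

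We denote the optimum by $D_k$ and assume that it is finite and that $\Delta>0$. The triangle inequality gives $\Delta\leqslant D_k$.

In the *terminal* version, the input also contains a set $T\subseteq V$, and the maximum is taken over $u,v\in T$ only. Paths and shortcuts may still use all of $V$. This models, for example, a road network in which only travel times between cities matter.

### Related results

Li et al. [13] proposed choosing $k+1$ vertices by farthest-first traversal [8] and joining them by a star. With the analysis of Bilò et al. [2], this is a 4-approximation for metric BCMD. The same ratio appears in the fixed-parameter algorithm of Frati et al. [7] for arbitrary weights and costs, and in the fast algorithm of Bilò et al. [1] for metric trees. Smaller ratios are known when all shortcuts have the same length [2, 3].

Our starting point is the work of Gudmundsson, Sha and Yao [9]. They showed that the eccentricity of a vertex is always minimized by a star of shortcuts, and they minimized the radius exactly on graphs of bounded treewidth. On those graphs this improves the ratio for the diameter from 4 to 2. For general metric graphs the ratio remained 4.

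Much larger budgets are known to help. A clique on the $k+1$ chosen vertices gives ratio 3 with $O(k^2)$ shortcuts (compare [7]), and a star chosen by greedy set cover gives ratio 2 with $O(k\log n)$ shortcuts.

Running the farthest-first traversal for longer does not help. Take $k+1\geqslant3$ disjoint stars with very many leaves. Let $\ell$ be 0 between centers, $1/2$ between a center and a leaf, and 1 between leaves. Then $D_k=1$, but the traversal may choose only leaves, and the resulting diameter is 4.

### Our results

1. A deterministic polynomial-time algorithm for metric BCMD that adds at most $36k$ shortcuts and achieves diameter at most $\frac{11}{3}D_k$ (Theorem 5). It gives a 3.87-approximation that respects the budget, for every $k$ outside one interval $[k_0,36k_0)$ (Corollary 6).
2. A tight bound for the terminal version. Ratio 4 is achievable with $k$ shortcuts. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm does better, even with $Ck$ shortcuts for any constant $C$ (Theorem 8).
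3. For each fixed integer $L\geqslant2$, a randomized algorithm for metric BCMD with ratio $\frac72+\frac1{2^{L+2}-2}$ that adds $O((k+\log^5n)(\log^*k)^{L-1})$ shortcuts in expectation (Theorem 9). We also obtain ratio 3 with $O(k\log\log n)$ shortcuts (Theorem 12).

The main idea is to use a sequence of shrinking stars. The center of each star is close to some of the remaining vertices, and these take no part in later stars. A counting argument shows that either the stars shrink quickly or the optimal solution is large.

We do not settle whether metric BCMD has a ratio below 4 for *every* $k$ without extra shortcuts. We also do not claim that $11/3$ or $7/2$ is optimal.

### Paper organization

Section 2 gives the algorithm with $36k$ shortcuts. Section 3 proves the lower bound for terminals, and Section 4 lowers the ratio towards $7/2$. Three supporting proofs appear in the appendices.

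## 2 11/3-approximation algorithm with O(k) shortcuts

Let $B(v,r)=\{u:d_G(u,v)\leqslant r\}$. A vertex set is *$r$-separated* if any two of its members have $d_G$-distance greater than $r$. The balls of radius $r/2$ around such a set are disjoint. For vertex weights $x$ we write $x(A)=\sum_{p\in A}x_p$. If an algorithm asks for a loop or an existing edge, the request is ignored.

The first lemma is the known guarantee of the star algorithm [13, 2, 7], stated for terminals. Its proof is in Appendix A.

▶ **Lemma 1.** *Let $D$ be the optimum of a terminal instance and let $\Delta_T=\max_{u,v\in T}\ell(u,v)$. In polynomial time one can find at most $k$ shortcuts that bring all terminals within distance $2D+2\Delta_T\leqslant4D$ of each other.*

Our algorithms use a fractional version of the endpoints of an optimal solution. For a value $D$ and vertices $u,v$, define
$$S(u,v)=\{p\in B(u,D/2):\ d_G(u,p)+\ell(p,v)\leqslant D\}.$$

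▶ **Lemma 2.** *In polynomial time one can compute $D\in[\Delta,D_k]$ and weights $x\geqslant0$ with $x(V)\leqslant2k$ such that*
$$x(S(u,v))+x(S(v,u))\geqslant1\qquad\text{whenever }d_G(u,v)>D.\tag{1}$$

**Proof.** First take $D=D_k$, and let $x$ be the indicator of the endpoints of an optimal solution $F$. If $d_G(u,v)>D$, a shortest $u$–$v$ path in $G+F$ uses a shortcut. Let $p$ be the start of its first shortcut and $q$ the end of its last. Since $d_G(u,p)+d_G(q,v)\leqslant D$, we may assume by symmetry that $d_G(u,p)\leqslant D/2$. The rest of the path has length at least $\ell(p,v)$, so $p\in S(u,v)$. Hence (1) holds.

For fixed $D$ the conditions form a linear program. It changes only when $D$ reaches a value of the form $d_G(u,v)$, $2d_G(u,p)$ or $d_G(u,p)+\ell(p,v)$, and $\Delta$ is one of these values. The largest such value not exceeding $D_k$ is therefore feasible and at least $\Delta$. We return the smallest feasible value that is at least $\Delta$. ◀

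Scale the lengths so that $D=1$. Call $v$ *shallow* if $x(B(v,1/3))\geqslant1/6$, and *deep* otherwise. Say that $p$ is *close* to $v$ if $\ell(p,v)\leqslant2/3$.

---

**Algorithm 1** ShrinkingStars($G,k$).

**Require:** A metric graph $G$ and an integer $k$.
**Ensure:** At most $36k$ shortcuts giving diameter at most $\frac{11}3D_k$.

1. Compute $D$ and $x$ by Lemma 2, and scale so that $D=1$.
2. $J\leftarrow$ a maximal $2/3$-separated set of shallow vertices.
3. $I\leftarrow$ a maximal $1$-separated set of deep vertices; $R\leftarrow I$.
4. **while** $R\neq\emptyset$ **do**
5. &emsp;choose a *hub* $h\in V$ that is close to the most vertices of $R$.
6. &emsp;join $h$ to every vertex of $R$.
7. &emsp;remove from $R$ the vertices to which $h$ is close.
8. **end while**
9. Join every vertex of $J$ to the first hub $h_1$ (an arbitrary vertex if $I=\emptyset$).

---

Call $x(B(u,1/2))$ the *mass* of $u\in I$. The masses sum to at most $2k$. By (1), any two of them sum to at least 1.

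▶ **Lemma 3.** *Let $\tau\geqslant1/3$, and let $A\subseteq I$ be a nonempty set of vertices of mass at most $\tau$. Then some vertex is close to at least $|A|/(3\tau)$ members of $A$.*

**Proof.** Let $u,v\in A$ be distinct. Every vertex of $S(u,v)\setminus B(u,1/3)$ is close to $v$. Both $u$ and $v$ are deep, so (1) gives
$$x(\{p\in B(u,\tfrac12):p\text{ close to }v\})+x(\{p\in B(v,\tfrac12):p\text{ close to }u\})\geqslant\tfrac23.$$
Let $c\geqslant 1$ be the largest number of members of $A$ to which one vertex is close. A vertex of $B(u,1/2)$ is close to $u$, and hence to at most $c-1$ other members. Summing over all pairs gives
$$(c-1)\,|A|\,\tau\geqslant\frac23\binom{|A|}{2}.$$
Thus $c\geqslant1+(|A|-1)/(3\tau)\geqslant|A|/(3\tau)$. ◀

The loop is the greedy algorithm for min-sum set cover [5]. We bound its cost directly by the masses.

▶ **Lemma 4.** *The loop of Algorithm 1 adds at most $24k$ shortcuts.*

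**Proof.** This is clear if $|I|\leqslant1$. Otherwise let $\tau_1\geqslant\dots\geqslant\tau_{|I|}$ be the masses. Then $\tau_i\geqslant1/2$ for all $i<|I|$.

Consider an iteration that starts with $|R|=N$ and removes $c$ vertices. More than $N/2$ vertices of $R$ have mass at most $\tau_{\lceil N/2\rceil}$. By Lemma 3, $c\geqslant N/(6\tau_{\lceil N/2\rceil})$. The number of shortcuts added in the iteration is therefore at most
$$N\leqslant6c\,\tau_{\lceil N/2\rceil}\leqslant6\sum_{j=N-c+1}^{N}\tau_{\lceil j/2\rceil}.$$
Over all iterations, the ranges of $j$ partition $\{1,\dots,|I|\}$. The total is at most $12\sum_i\tau_i\leqslant24k$. ◀

▶ **Theorem 5.** *Algorithm 1 runs in polynomial time, adds at most $36k$ shortcuts, and gives diameter at most $\frac83D_k+\Delta\leqslant\frac{11}3D_k$.*

**Proof.** Each iteration removes a vertex of $R$, so the running time is polynomial. The balls $B(v,1/3)$, $v\in J$, are disjoint and have weight at least $1/6$. Hence $|J|\leqslant12k$, and Lemma 4 gives the bound of $36k$.

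Every vertex is within distance $1+\Delta$ of $h_1$ in the augmented graph, and every shallow vertex is within $2/3+\Delta$. A pair containing a shallow vertex thus has distance at most $5/3+2\Delta\leqslant8/3+\Delta$.

Now let $u$ and $v$ be deep. Choose $u',v'\in I$ within distance 1 of $u$ and $v$, respectively. Assume that $v'$ leaves $R$ no later than $u'$, and let $h$ be the hub that removes $v'$. Then $h$ is joined to both $u'$ and $v'$, and it is close to $v'$. The route $u,u',h,v',v$ has length at most $1+\Delta+2/3+1$. Undoing the scaling and using $\Delta\leqslant D\leqslant D_k$ completes the proof. ◀

The star of Lemma 1 is poor only when $D_k$ is near $\Delta$. Once that happens, a larger budget barely changes the optimum. This lets us avoid the extra shortcuts for all budgets outside one interval.

▶ **Corollary 6.** *Let $k_0$ be the least positive integer with $D_{k_0}\leqslant\frac{15}{14}\Delta$. There is a polynomial-time algorithm that adds at most $k$ shortcuts and, whenever $k\notin[k_0,36k_0)$, gives diameter at most $\frac{58}{15}D_k<3.87D_k$.*

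**Proof.** Apply Lemma 1 with $T=V$. Also run Algorithm 1 with budget $\lfloor k/36\rfloor$, if this budget is positive and suffices to connect $G$. Return the better solution. If $k<k_0$, the first solution has diameter at most $(2+2\cdot\frac{14}{15})D_k=\frac{58}{15}D_k$. If $k\geqslant36k_0$, the second has diameter at most $(\frac83\cdot\frac{15}{14}+1)\Delta\leqslant\frac{27}7D_k$. ◀

## 3 Approximation hardness

Theorem 5 uses the bound $\ell(h,u')\leqslant D_k$ for a hub $h$. This bound can fail when $h$ does not count towards the diameter. We show that in that setting the ratio of Lemma 1 cannot be improved.

By ETH and the sparsification lemma [10], there is a constant $c>0$ such that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{cm})$. We use the gap set cover construction of Karthik et al. [12], which builds on that of Feige [4]. We need a constant fraction of the elements to stay uncovered, so a proof is included in Appendix B.

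▶ **Lemma 7.** *For all integers $\kappa\geqslant2$ and $\Gamma\geqslant1$ there is a $\gamma>0$ with the following property. From a 3-CNF formula $\varphi$ with $m$ clauses one can construct, in time $2^{3m/\kappa}\mathrm{poly}(m)$, a universe $U$ with $m\leqslant|U|\leqslant\mathrm{poly}(m)$ and a family $\mathcal S$ of $O(2^{3m/\kappa})$ nonempty subsets such that:*

1. *if $\varphi$ is satisfiable, then $\kappa$ sets cover $U$;*
2. *otherwise, any choice of at most $\Gamma$ sets misses at least $\gamma|U|$ elements.*

▶ **Theorem 8.** *Assume ETH, and let $C$ be any positive integer. No polynomial-time algorithm for the terminal version of metric* BCMD *always finds at most $Ck$ shortcuts whose terminal diameter is less than 4 times the optimum for $k$ shortcuts.*

**Proof.** Fix $\kappa$ and put $d=4C\kappa(\kappa+1)$. Given $\varphi$, apply Lemma 7 with $\Gamma=d$ to get $(U,\mathcal S)$ and $\gamma$. Apply it again with $\Gamma'=\lceil2d/\gamma\rceil$ to get $(U',\mathcal S')$ and $\gamma'$. We may assume that $m$ is large. We may also assume that $\mathcal S\neq\emptyset$, since otherwise $\varphi$ is unsatisfiable.

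*Construction.* A *cluster* is a pair $(j,e)$, with *side* $j\in\{1,2\}$ and $e\in U$. A *color* is either a pair $(S_1,S_2)\in\mathcal S^2$ or one of two symbols $c_1,c_2$. The cluster $(j,e)$ *lists* $c_j$ and all pairs $(S_1,S_2)$ with $e\in S_j$. Joining each cluster to the colors it lists gives a connected bipartite graph $Q$. We call the nodes of $Q$ *locations*.

For each cluster $K$, the graph $G$ has the following vertices, which we say belong to $K$:

- a terminal $(K,u)$ at location $K$, for each $u\in U'$;
- a non-terminal $(K,c,S')$ at location $c$, for each color $c$ listed by $K$ and each $S'\in\mathcal S'$.

The vertex $(K,c,S')$ is adjacent to $(K,u)$ if $u\in S'$. The length $\ell$ of a pair is the distance in $Q$ between its locations, so every edge of $G$ has length 1. Set $k=2|U|\kappa(\kappa+1)$.

*Suppose that $\varphi$ is satisfiable.* Let $\mathcal C\subseteq\mathcal S$ and $\mathcal C'\subseteq\mathcal S'$ be covers with at most $\kappa$ sets. For each $e\in U$, fix a set $S_e\in\mathcal C$ containing $e$. The cluster $(1,e)$ selects $c_1$ and the colors $(S_e,S)$ with $S\in\mathcal C$. The cluster $(2,e)$ selects $c_2$ and the colors $(S,S_e)$ with $S\in\mathcal C$. Any two clusters select a common color.

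For each color $c$, take all vertices $(K,c,S')$ such that $K$ selects $c$ and $S'\in\mathcal C'$, and join them by a star. These shortcuts have length 0, and there are at most $k$ of them. All terminals are now within distance 2 of each other.

*Suppose that $\varphi$ is unsatisfiable.* Let $F$ be any set of at most $Ck$ shortcuts. The *load* of a cluster is the number of shortcut ends that belong to it. The loads sum to at most $d|U|$, so some cluster $K$ on side 1 has load at most $d$.

Call a color *touched* if some shortcut joins a vertex of $K$ to a vertex at that location. At most $d$ colors are touched. The second coordinates of the touched pairs therefore miss at least $\gamma|U|$ elements of $U$. At most $\gamma|U|/2$ clusters have load greater than $\Gamma'$, and at most $d$ clusters are joined to $K$ by a shortcut. As $|U|$ is large, there is a cluster $K'$ on side 2 such that:

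- $K'$ lists no touched pair;
- $K'$ has load at most $\Gamma'$;
- no shortcut joins $K$ and $K'$.

Both $K$ and $K'$ have load at most $\Gamma'$, and $\gamma'|U'|>\Gamma'$. Hence they contain terminals $u$ and $v$, respectively, such that no shortcut is incident to $u$, to $v$, or to any of their neighbors.

Consider a $u$–$v$ path in $G+F$. Its first two edges lead to a terminal of $K$, and its last two edges come from a terminal of $K'$. Let $P$ be the part in between. Since $Q$ is bipartite, the length of $P$ is even and at least 2.

Assume that this length is 2. Then every vertex of $P$ is located at $K$, at $K'$, or at a color listed by both. Let $z$ be the first vertex of $P$ that does not belong to $K$. It is reached by a shortcut from $K$, so it is located neither at $K$ nor at $K'$. Its location is thus a touched color listed by both clusters. Such a color is a pair, which contradicts the choice of $K'$. Therefore $P$ has length at least 4, and $d_{G+F}(u,v)\geqslant8$.

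The instance has size $2^{O(m/\kappa)}\mathrm{poly}(m)$, where the constant in the exponent is absolute. An algorithm as in the theorem would return at most $Ck$ shortcuts with terminal diameter below 8 exactly when $\varphi$ is satisfiable. For large $\kappa$ this contradicts ETH. ◀

The construction uses pairs of length 0. Adding a small constant to the length of every pair of distinct vertices removes them, and gives hardness $4-\epsilon$ for every $\epsilon>0$.

## 4 Approaching ratio 7/2

We return to metric BCMD, where all vertices count.

▶ **Theorem 9.** *Fix an integer $L\geqslant2$ and let $\eta=1/(2^{L+2}-2)$. For $2\leqslant k\leqslant n^2$, there is a randomized algorithm with expected polynomial running time that always gives diameter at most $(\frac72+\eta)D_k$. The expected number of shortcuts it adds is $O((k+\log^5n)(\log^*k)^{L-1})$.*

In this section, hidden constants depend on $L$. We take $D$ and $x$ from Lemma 2 and scale so that $D=1$. We also use the following fact [14]: if weights $z\geqslant0$ give weight at least 1 to each of at most $n$ vertex sets, then the greedy algorithm finds a hitting set of size at most $(1+\ln n)z(V)$.

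### 4.1 Levels and classes

Algorithm 1 uses the two radii $1/3$ and $1/2$. We now use the radii $a_i=\frac12-(2^{L-i}-1)\eta$ for $0\leqslant i\leqslant L$. They satisfy
$$a_L=\tfrac12,\qquad2a_0=\tfrac12+\eta,\qquad2a_i-a_{i-1}=\tfrac12+\eta\quad(1\leqslant i\leqslant L).\tag{2}$$
Let $y=2(L+1)x$, so that $y(V)=O(k)$, and let $m_i(v)=y(B(v,a_i))$.

**Easy vertices.** Call $v$ *easy* if $m_0(v)\geqslant1$ or $m_L(v)\geqslant1+\ln n$. Join an arbitrary vertex $s_0$ to the following three sets.

- A maximal $2a_0$-separated set of vertices with $m_0(v)\geqslant1$. It has size at most $y(V)$.
- A greedy hitting set for the balls $B(v,1/2)$ with $m_L(v)\geqslant1+\ln n$. It has size at most $y(V)$.
- A maximal 1-separated subset of $V$. By (1), all but one of its members satisfy $x(B(v,1/2))\geqslant1/2$, so it has size at most $4k+1$.

Every vertex is now within distance 2 of $s_0$, and every easy vertex is within $3/2+\eta$. These $O(k)$ shortcuts handle all pairs that contain an easy vertex.

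**Hard vertices.** Call the other vertices *hard*. For hard $u,v$ and $1\leqslant i\leqslant L$, say that $u$ *serves $v$ at level $i$* if
$$y(\{p\in B(u,a_i):\ \ell(p,v)\leqslant1-a_{i-1}\})\geqslant1.$$

If $d_G(u,v)>1$, then one of $u,v$ serves the other. To see this, split $S(u,v)$ by distance from $u$ into the ranges $[0,a_0],(a_0,a_1],\dots,(a_{L-1},a_L]$, and split $S(v,u)$ in the same way by distance from $v$. By (1), one of the $2(L+1)$ parts has $y$-weight at least 1. It is not a first part, because $u$ and $v$ are hard. Any other part witnesses service at its level.

The *scale* $j(v)$ of a hard vertex is the least integer $j\geqslant0$ with $m_L(v)\leqslant2^j$. Thus $2^{j(v)}=O(\log n)$. If $m_i(v)\geqslant1$, define $\phi_i(v)=2^{j(v)}/m_i(v)\geqslant1$.

The *shape* of $v$ is the vector whose $i$th entry, for $1\leqslant i\leqslant L$, is $\log^*\phi_i(v)$ if $m_i(v)\geqslant1$, and is $\bot$ otherwise. Here $\log^*\phi$ is the least $r$ with $\phi\leqslant t_r$, where $t_0=1$ and $t_{r+1}=2^{t_r}$. In particular, for $\phi,\phi'\geqslant 1$,
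$$\log^*\phi=\log^*\phi'\quad\text{implies}\quad\phi'\leqslant2^{\phi}.\tag{3}$$
The last entry of a shape has at most three possible values, and each other entry has $O(\log^*k)$. Hence there are $\sigma=O((\log^*k)^{L-1})$ shapes. A *class* consists of all hard vertices with a given scale and shape.

The next lemma is the standard minimax argument for tournaments [6].

▶ **Lemma 10.** *For each class $A$, one can compute in polynomial time a probability distribution $\nu_A$ on $A$ such that, for all $v\in A$,*
$$\nu_A(\{u:\ d_G(u,v)\leqslant1\text{ or }u\text{ serves }v\})\geqslant\tfrac12.$$

**Proof.** For all $u,v\in A$, the relation in the display holds in at least one direction. If $u$ and $v$ are drawn independently from any one distribution, it therefore holds with probability at least $1/2$. The minimax theorem gives $\nu_A$, and linear programming finds it. ◀

Call $v\in A$ *crowded* if $\nu_A(B(v,1))\geqslant1/4$. A greedy hitting set of size $O(\log n)$ contains a vertex within distance 1 of each crowded vertex of $A$. Let $W$ be the union of these sets over all $O(\sigma\log\log n)$ classes. Then $|W|=O(\log^2n)$.

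The remaining hard vertices are *ordinary*. For each ordinary $v\in A$, fix a *level* $i=i(v)$ at which $v$ is served by a set of $\nu_A$-measure at least $1/(4L)$. A vertex that serves at level $i$ has $m_i\geqslant1$. Hence the $i$th entry of the shape of $A$ is not $\bot$. Put $\phi(v)=\min_{u\in A}\phi_i(u)\geqslant1$. By (3),
$$m_i(u)\leqslant\frac{2^{j(v)}}{\phi(v)}\ \text{ for all }u\in A,\qquad m_i(v)\geqslant\max\{1,\ 2^{j(v)-\phi(v)}\}.\tag{4}$$

### 4.2 The algorithm

Each ordinary vertex $v$ gets two representatives.

First, scan the ordinary vertices in non-increasing order of scale, and greedily build a maximal 1-separated set $I$. Each ordinary $v$ has a representative $\alpha(v)\in I$ within distance 1, with $j(\alpha(v))\geqslant j(v)$.

Second, for each $i$, scan the ordinary vertices of level $i$ in non-decreasing order of scale, and greedily build a maximal $2a_i$-separated set. Let $N$ be the union of these $L$ sets. Each ordinary $v$ has a representative $\beta(v)\in N$ of the same level, within distance $2a_{i(v)}$, with $j(\beta(v))\leqslant j(v)$.

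Since the corresponding balls are disjoint,
$$\sum_{u\in I}2^{j(u)}\leqslant2y(V),\qquad\sum_{w\in N}m_{i(w)}(w)\leqslant L\,y(V).\tag{5}$$

To *draw a hub from class $A$*, pick $u$ from $\nu_A$ and pick $i\in\{1,\dots,L\}$ uniformly. Then pick $p\in B(u,a_i)$ with probability proportional to $y_p$, or take $p=u$ if this ball has weight 0. A hub $p$ *hits* $w\in N$ if $\ell(p,w)\leqslant1-a_{i(w)-1}$.

---

**Algorithm 2** StagedHubs.

**Require:** The classes, their distributions, and the sets $I$, $N$ and $W$.
**Ensure:** Shortcuts that bring all hard vertices within distance $7/2+\eta$ of each other.

1. **for** stages $s=0,1,2,\dots$, until every $w\in N$ has been hit, **do**
2. &emsp;from each class of scale $j\leqslant s$, draw $\lceil4L^2\,2^{(s+j)/2}\rceil$ hubs independently.
3. **end for**
4. For $w\in N$, let $s(w)$ be the first stage with a hub that hits $w$. Join $w$ to one such hub $h(w)$.
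5. Join each $u\in I$ to all hubs of the stages $s\leqslant j(u)$.
6. Join each $w\in N$ to all hubs of the stages $s$ with $j(w)<s\leqslant s(w)$.
7. Join each vertex of $W$ to all hubs and to all other vertices of $W$.

---

### 4.3 Diameter and number of shortcuts

▶ **Lemma 11.** *Algorithm 2 brings all hard vertices within distance $7/2+\eta$ of each other. It adds $O(\sigma(k+\log^5n))$ shortcuts in expectation.*

**Proof.** *Diameter.* Let $v$ be an ordinary vertex of level $i$, and let $h=h(\beta(v))$. By (2), the distance from $v$ to $h$ is at most $2a_i+1-a_{i-1}=3/2+\eta$.

Let $u$ be another ordinary vertex. By symmetry, assume that $s:=s(\beta(v))\leqslant s(\beta(u))$. If $s\leqslant j(\alpha(u))$, then Step 5 joins $\alpha(u)$ to $h$. Otherwise
$$j(\beta(u))\leqslant j(u)\leqslant j(\alpha(u))<s\leqslant s(\beta(u)),$$
and Step 6 joins $\beta(u)$ to $h$. In both cases $u$ is within distance 2 of $h$, and hence within $7/2+\eta$ of $v$. By Step 7, a crowded vertex is within distance 2 of every hub and within distance 3 of every crowded vertex. This covers all pairs.

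*Number of shortcuts.* Stage $s$ draws $O(\sigma2^s)$ hubs. By (4) and (5), Steps 4 and 5 add $O(\sigma k)$ shortcuts.

Fix $w\in N$, and write $j=j(w)$ and $\phi=\phi(w)$. By (4), a hub drawn from the class of $w$ hits $w$ with probability at least $\frac1{4L}\cdot\frac1L\cdot\frac{\phi}{2^j}$. Considering stage $j+r$ alone, we get
$$\Pr[s(w)>j+r]\leqslant e^{-\phi2^{r/2}}\leqslant e^{-\phi}\,e^{1-2^{r/2}}\qquad(r\geqslant0).\tag{6}$$
The expected number of shortcuts that Step 6 adds for $w$ is therefore at most
$$\sum_{r\geqslant0}O(\sigma2^{j+r+1})\,e^{-\phi}e^{1-2^{r/2}}=O(\sigma2^{j}e^{-\phi})=O(\sigma\,m_{i(w)}(w)),$$
where the last step uses (4). By (5), the sum over all $w\in N$ is $O(\sigma k)$.

Finally, let $j^*$ be the largest scale. By (6), stage $j^*+r+1$ is run with probability at most $\min\{1,ne^{-2^{r/2}}\}$. The expected number of hubs is thus $O(\sigma2^{j^*}\log^2n)=O(\sigma\log^3n)$. Since $|W|=O(\log^2n)$, Step 7 adds $O(\sigma\log^5n)$ shortcuts in expectation. ◀

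The bound on the number of hubs also shows that the expected running time is polynomial. Together with the star for the easy vertices and the inequality $D\leqslant D_k$, this proves Theorem 9.

With a somewhat larger budget, a single star gives ratio 3. The proof, in Appendix C, adapts the repeated greedy covering of Panigrahy and Vishwanathan [15].

▶ **Theorem 12.** *For metric* BCMD, *one can find in polynomial time $O(k\log\log n)$ shortcuts that give diameter at most $3D_k$.*

## A Proof of Lemma 1

**Proof.** Let $X\subseteq T$ be a nonempty set that is $D$-separated in a graph $H$, and add a shortcut $(p,q)$ to $H$. Let $w$ be the member of $X$ nearest to $\{p,q\}$ in $H$, say nearest to $p$. We claim that $X\setminus\{w\}$ remains $D$-separated. Otherwise two of its members $u,v$ satisfy $d_H(u,p)+d_H(q,v)\leqslant D$. Since $d_H(w,p)\leqslant d_H(v,q)$, this gives $d_H(u,w)\leqslant D$, a contradiction.

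Add the shortcuts of an optimal solution one at a time. At the end no two terminals are more than $D$ apart. Hence every $D$-separated set of terminals in $G$ has at most $k+1$ members.

Choose $\min\{k+1,|T|\}$ terminals by farthest-first traversal. Every terminal is within distance $D$ of a chosen one, since otherwise we would have $k+2$ terminals that are $D$-separated. Joining the chosen terminals by a star gives the bound $2D+2\Delta_T$. Finally, $\Delta_T\leqslant D$ by the triangle inequality. ◀

## B Proof of Lemma 7

**Proof.** Split the clauses into $\kappa$ groups of at most $\lceil m/\kappa\rceil$ clauses, and let $X_i$ be the set of variables of group $i$. There is one set for each pair $(i,\psi)$, where $\psi$ is an assignment to $X_i$ that satisfies group $i$.

Fix an explicit binary code for $3m$-bit strings, with length $M=\Theta(m)$ and constant relative distance $\delta>0$ [11]. For $j\neq i$, let $\psi^{ij}$ be the codeword of the string that records $\psi$ on $X_i\cap X_j$ and is zero elsewhere. Choose an integer $r\geqslant1$ with $\Gamma^2(1-\delta)^r\leqslant1/2$.

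A *test* is a tuple $z$ of $r$ code positions. A *transcript* $\omega$ assigns an $r$-bit string to each unordered pair of groups. The set $\Omega$ of transcripts has constant size. Say that $(i,\psi)$ *agrees* with $\omega$ under $z$ if, for each $j\neq i$, the bits of $\psi^{ij}$ at the positions $z$ form the string $\omega(\{i,j\})$.

The universe $U$ consists of all pairs $(z,f)$, where $z$ is a test and $f:\Omega\to\{1,\dots,\kappa\}$. The set $(i,\psi)$ contains $(z,f)$ if it agrees under $z$ with some $\omega$ for which $f(\omega)=i$. Taking $f\equiv i$ shows that the set is nonempty. The bounds on size and running time are immediate.

Suppose that $\varphi$ has a satisfying assignment, and take its $\kappa$ restrictions. Under any test $z$ they all agree with a common transcript $\omega$. The restriction to group $f(\omega)$ then covers $(z,f)$.

Suppose that $\varphi$ is unsatisfiable, and choose at most $\Gamma$ sets. Call a test $z$ *good* if it distinguishes the codewords of any two chosen assignments, from different groups, that differ on a shared variable. By the choice of $r$, at least half of the tests are good.

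Fix a good test $z$. For each $\omega$, some group has no chosen set that agrees with $\omega$. Otherwise we would have one assignment per group, pairwise consistent, and together they would satisfy $\varphi$. Let $f(\omega)$ be such a group. Then $(z,f)$ is uncovered. Thus $\gamma=\frac12\kappa^{-|\Omega|}$ has the required property. ◀

## C Proof of Theorem 12

**Proof.** Take $D$ and $x$ from Lemma 2. By (1), the vertices with $x(B(v,D/2))<1/2$ are pairwise within distance $D$. Let $s$ be one of them, or any vertex if there are none. The greedy algorithm finds a set $A$ of at most $4k(1+\ln n)$ vertices that meets $B(v,D/2)$ whenever $x(B(v,D/2))\geqslant1/2$.

For a value $R$, say that $p$ *covers* $a\in A$ if $\ell(s,p)+d_G(p,a)\leqslant R$. Gudmundsson et al. [9, Lemma 1] proved that the minimum eccentricity of $s$ achievable with $k$ shortcuts is attained by shortcuts that are all incident to $s$. For $R=D_k$, it follows that $s$ and $k$ further vertices cover $A$. Each greedy choice then covers at least a $1/(k+1)$ fraction of the uncovered part of $A$. After $(k+1)\lceil\ln(1+\ln n)\rceil$ choices, at most $4k$ members remain uncovered.

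Run this greedy procedure for each of the $O(n^2)$ values $R=\ell(s,p)+d_G(p,v)$ with $p,v\in V$. Keep the smallest value for which at most $4k$ members remain uncovered. This value is at most $D_k$. Join $s$ to the chosen vertices and to the uncovered members of $A$.

We have added $O(k\log\log n)$ shortcuts. Every member of $A$ is within distance $D_k$ of $s$, so every vertex is within distance $\frac32D_k$ of $s$. The diameter is therefore at most $3D_k$. ◀
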